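\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{defi}[lemma]{Definition}
\newtheorem{exam}[lemma]{Example}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wo}[1]{\mathbb{E}_{wo,#1}}
\newcommand{\wrp}[1]{\mathbb{E}_{wr,#1}}

\begin{document}
\title[AGM inequalities for free operators]{The arithmetic-geometric mean
inequalities for free operators and invariant random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

We prove that the symmetrized arithmetic-geometric mean (AGM) inequality
\[
\Big\|\frac{(n-d)!}{n!}\sum_{j_1,\dots,j_d\ \mathrm{distinct}}
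A_{j_1}^*\cdots A_{j_d}^*A_{j_d}\cdots A_{j_1}\Big\|
\le\Big\|\frac1n\sum_{j=1}^nA_j^*A_j\Big\|^d
\]
holds for every freely independent family and every $d\le n$. For free positive
operators, both norm conjectures of Recht and R\'e hold up to an absolute
constant. For sufficiently many free copies of one positive operator they hold
with constant one at every length, and so does their version in operator order.
For independent, conjugation invariant random matrices of any size, we couple
the product and the mean so that an AGM inequality holds almost surely in
operator order. The results apply to full epochs of the incremental gradient
method (IGM).

\section{Introduction}

Let $e_d$ be the $d$-th elementary symmetric polynomial. The MacLaurin inequality
\begin{equation}\label{mac}
\binom nd^{-1}e_d(y_1,\dots,y_n)\le\Big(\frac1n\sum_jy_j\Big)^d,
\qquad y_j\ge0,
\end{equation}
says that a product of $d$ numbers has smaller mean when the factors are drawn
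without replacement. The case $d=n$ is the classical AGM inequality. Recht and
R\'e \cite{RR} observed that an operator version of \eqref{mac} would explain
why iterative algorithms benefit from shuffling their data.

Fix operators $A_1,\dots,A_n$. For a sequence $u=(j_1,\dots,j_d)$ in
$[n]=\{1,\dots,n\}$ put $W_u=A_{j_d}\cdots A_{j_1}$. With
$(n)_d=n!/(n-d)!$, define
\begin{gather*}
\cP_d=\frac1{(n)_d}\sum_{u\ \mathrm{distinct}}W_u,\\
\cS_d=\wo d=\frac1{(n)_d}\sum_{u\ \mathrm{distinct}}W_u^*W_u,\qquad
\wrp d=\frac1{n^d}\sum_{u\in[n]^d}W_u^*W_u .
\end{gather*}
Following Albar, Junge and Zhao \cite{AJZ}, we consider four inequalities:
\begin{align}
\|\cP_d\|&\le C_1\|\cP_1\|^d,\label{c1}\\
\|\cS_d\|&\le C_2\|\cS_1\|^d,\label{c2}\\
\|\wo d\|&\le C_3\|\wrp d\|,\label{c3}\\
\wo d&\le C_4\,\wrp d.\label{c4}
\end{align}
Recht and R\'e conjectured $C_1=C_3=1$ for positive matrices. There are positive
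results for three factors \cite{IKW,Zh}, but Lai and Lim \cite{LL} and De Sa
\cite{DS} showed that $C_1=1$ fails for $d=n=5$. Placing copies of such an
example on different tensor factors shows that $C_1$ grows exponentially with
$n$. The value $C_1=1$ survives for matrices within distance of order $n^{-1/2}$
of the identity \cite{Liu}; see also \cite{Peng}. A related rate for randomly
permuted coordinate descent is proved in \cite{LS}. The order inequality with
$C_4=1$ is disproved for general operators in \cite{AJZ}.

These counterexamples are highly structured, so one may still ask whether the
inequalities hold for operators in generic position. Recht and R\'e compared the
two schemes in expectation for some random ensembles, and \cite{DABR} computes
learning curves for isotropic Gaussian data. In operator norm, the model of
generic position is free independence. For free operators, \cite{AJZ0} and
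\cite{AJZ} obtain constants $1+O(d\varepsilon)$, where $\varepsilon$ is the
distance from the arithmetic mean to a scalar. For free copies $\varepsilon$ has
order $n^{-1/2}$. These results are therefore limited to $d\ll\sqrt n$, a
vanishing fraction of an epoch.

Our results cover all $d\le n$. In the first three theorems the operators lie in
a von Neumann algebra with a faithful normal tracial state $\tau$, and ``free''
means that they generate freely independent $*$-algebras. The first two theorems
allow arbitrary, unequal distributions.

\begin{theorem}\label{A}
If $A_1,\dots,A_n$ are free, then $\|\cS_d\|\le\|\cS_1\|^d$ for all
$1\le d\le n$.
\end{theorem}

\begin{theorem}\label{B}
There is an absolute constant $C$ such that, for all free positive operators
$A_1,\dots,A_n$, not all zero, and all $1\le d\le n$,
\begin{enumerate}
\item $\displaystyle\|\cP_d\|\le
C\exp\Big(-\frac d6\Big(1-\frac{\tau(\cP_1)}{\|\cP_1\|}\Big)\Big)\|\cP_1\|^d$;
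\item $\|\wo d\|\le C\,\|\wrp d\|$.
\end{enumerate}
\end{theorem}

We do not know whether $C_1=C_3=1$ for every free positive family. For many free
copies of one operator this is true, and even the order inequality holds. For a
non-scalar operator $A$ put
\[
\kappa=\frac{\tau(A^{*2}A^2)}{\tau(A^*A)^2}-1,\qquad
\nu=1-\frac{|\tau(A)|^2}{\tau(A^*A)}\in(0,1].
\]
If $A$ is positive, then $\kappa>0$.

\begin{theorem}\label{C}
Let $A$ be non-scalar. There is $n_0=n_0(A)$ such that the following hold for
$n\ge n_0$ free copies of $A$ and all $1\le d\le n$.
\begin{enumerate}
\item If $\kappa>0$, then $(1+\frac{\kappa}{2n})^{d-1}\,\wo d\le\wrp d$ in
operator order. If $\kappa<0$, the reverse inequality holds.
\item If $A$ is positive, then $\|\cP_d\|\le\|\cP_1\|^d$. Thus
\eqref{c1}--\eqref{c4} all hold with constant one.
\end{enumerate}
Moreover, if $\tau(A^*A)=1$, then as $n\to\infty$,
\begin{equation}\label{limit}
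\|\wo n-1\|\to0\qquad\text{and}\qquad\|\wrp n-e^{\kappa/\nu}\|\to0 .
\end{equation}
\end{theorem}

So the sign of one fourth-moment quantity decides which scheme is better. The
last theorem involves no limit in $n$ or in the dimension. Call a random matrix
\emph{invariant} if its law is unchanged by unitary conjugation (orthogonal
conjugation in the real case).

\begin{theorem}\label{D}
Let $A_1,\dots,A_n$ be independent invariant $N\times N$ random matrices, and let
$W=A_n\cdots A_1$. There are random matrices $Y$ and $X$ on one probability
space, distributed as $W^*W$ and $\cS_1$ respectively, such that
\[
Y\le X^n\quad\text{almost surely}.
\]
In particular, $\E\|\cS_n\|^p\le\E\|\cS_1^n\|^p$ for every $p\ge1$ and every
unitarily invariant norm.
\end{theorem}

Section 2 recalls the free product construction and proves Theorems \ref{A} and
\ref{B}. Section 3 proves Theorem \ref{C} by computing the effect of a single
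repeated index. Section 4 proves Theorem \ref{D} and applies the results to the
IGM, with two Kaczmarz methods as examples.

\section{Upper bounds for the means of free operators}

Let $\cM_j$ be the von Neumann algebra generated by $A_j$. For $T\subset[n]$ let
$\cM_T$ be generated by the $\cM_j$ with $j\in T$. Let $\Omega$ be the unit of
$H=L^2(\cM_{[n]},\tau)$ and put $H_j=L^2(\cM_j)\ominus\mathbb C\Omega$. By
freeness (see \cite{VDN}),
\[
H=\mathbb C\Omega\oplus\bigoplus_{k\ge1}\
\bigoplus_{j_1\ne j_2,\dots,j_{k-1}\ne j_k}H_{j_1}\otimes\cdots\otimes H_{j_k}.
\]

\begin{defi}
For a sequence $v$, let $\Pi_v$ be the projection onto the summands whose index
sequence begins with $v$, with $\Pi_\emptyset=1$. Put $U_T=\sum_{j\in T}\Pi_j$.
We write
\[
\tau_j=\tau(A_j),\qquad m_j=\tau(A_j^*A_j),\qquad\sigma_j^2=m_j-|\tau_j|^2 .
\]
For numbers $y_j$ and a set or sequence $J$, we write $y_J=\prod_{j\in J}y_j$.
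\end{defi}

The projections $\Pi_v$ with $v$ of a given length are mutually orthogonal. For
each $j$ we have $H\cong L^2(\cM_j)\otimes(1-\Pi_j)H$. Here $\cM_j$ acts on the
first factor, and $1-\Pi_j$ becomes $P\otimes1$, where $P$ is the projection onto
$\Omega$.

\begin{fact}\label{fact}
\begin{enumerate}
\item If $X\in\cM_T$ and $\tau(X)=0$, then $(1-U_T)X(1-U_T)=0$. Consequently
\[
|\langle\eta,X\eta\rangle|\le2\|X\|\,\|\eta\|\,\|U_T\eta\|,\qquad\eta\in H .
\]
\item We have $A_j=\tau_j+L_j+G_j+R_j$, where
\[
L_j=\Pi_jA_j(1-\Pi_j),\quad G_j=\Pi_j(A_j-\tau_j)\Pi_j,\quad
R_j=(1-\Pi_j)A_j\Pi_j .
\]
The operator $L_j$ adds a first tensor factor, $R_j$ removes one, and both have
norm $\sigma_j$. A nonzero product of these operators with distinct indices has
the form $L\cdots L\,R\cdots R$ or $L\cdots L\,G\,R\cdots R$.
\item If all $A_j$ are positive, then $H$ has an orthonormal basis, containing
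$\Omega$, in which every $A_j$ and $L_j$ has nonnegative entries.
\end{enumerate}
\end{fact}

Parts (1) and (2) are read off from the decomposition of $H$. For (3), use in
each $L^2(\cM_j)$ the orthonormal polynomials of the distribution of $A_j$, and
take their tensor products. The Jacobi matrix of $A_j$ has nonnegative
off-diagonal entries, and its diagonal is nonnegative because $A_j\ge0$.

\subsection{The symmetrized inequality with constant one}

The first lemma dominates free positive operators by commuting ones, with
arbitrarily small loss in the norm of their sum. It is a form of the norm
formulas of Akemann and Ostrand \cite{AO} and Lehner \cite{Le}.

\begin{lemma}\label{sub}
Let $X_j\in\cM_j$ be positive and $z>\|\sum_jX_j\|$. There are $q>0$ and
$p_j\ge\tau(X_j)$ such that
\[
q+\sum_jp_j=z,\qquad X_j\le p_j+q\Pi_j .
\]
The last inequality also holds for every positive element of $\cM_j$ with the
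same distribution as $X_j$.
\end{lemma}

\begin{proof}
Put $X=\sum_jX_j$. By Biane's subordination theorem \cite{Bi}, for
$\operatorname{Im}\zeta>0$ the conditional expectation of $(\zeta-X)^{-1}$ onto
$\cM_j$ is $(\omega_j(\zeta)-X_j)^{-1}$ for some scalar $\omega_j(\zeta)$. At
$\zeta=z$ this conditional expectation is positive and invertible. By continuity
it equals $(\omega_j-X_j)^{-1}$ with $\omega_j>\|X_j\|$. Define $q$ and $p_j$ by
\[
1/q=\tau((z-X)^{-1})=\tau((\omega_j-X_j)^{-1}),\qquad p_j=\omega_j-q .
\]
Taking the trace of $(z-X)(z-X)^{-1}=1$ gives $z/q-\sum_j(\omega_j/q-1)=1$, which
is the first assertion. For $h\in L^2(\cM_j)$, the Cauchy--Schwarz inequality gives
\[
|\langle\Omega,h\rangle|^2\le
\tau((\omega_j-X_j)^{-1})\,\langle h,(\omega_j-X_j)h\rangle .
\]
Hence $X_j\le\omega_j-qP$, and this step uses only the distribution of $X_j$.
Evaluating at $\Omega$ gives $p_j\ge\tau(X_j)$.
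\end{proof}

The key step uses this domination for both $A_j^*A_j$ and $A_jA_j^*$.

\begin{lemma}\label{step}
Suppose that $A_j^*A_j$ and $A_jA_j^*$ are at most $p+q\Pi_j$, where $q>0$. If
$j\notin T$ and $x\ge y\ge0$, then
\[
A_j^*\big(xU_T+y(1-U_T)\big)A_j\le
px\,U_T+\max\{px,(p+q)y\}\,\Pi_j+py\,(1-U_T-\Pi_j).
\]
\end{lemma}

\begin{proof}
If $p=0$, then $A_j=0$. We may therefore assume $p>0$ and $x=1$. On $L^2(\cM_j)$
put $D=pP+(p+q)P^\perp$. We claim that
\begin{equation}\label{fibre}
A_j^*(P+yP^\perp)A_j\le pP+\max\{p,(p+q)y\}P^\perp,\qquad0\le y\le1 .
\end{equation}
For $y=1$ this is $A_j^*A_j\le D$. For $y=y_0:=p/(p+q)$ it is
$A_j^*D^{-1}A_j\le1$, which is equivalent to $A_jA_j^*\le D$. Both sides are
affine on $[y_0,1]$. On $[0,y_0]$ the left side increases and the right side is
constant. This proves \eqref{fibre}.

Split $(1-\Pi_j)H$ into $K=U_TH$ and its orthogonal complement $K'$. On
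$L^2(\cM_j)\otimes K$ we have $U_T=P\otimes1$, and \eqref{fibre} applies. On
$L^2(\cM_j)\otimes K'$ we have $U_T=0$, and we use $yA_j^*A_j\le yD$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{A}]
We begin with a scalar inequality. For $2\le k\le r$ let
\[
\varphi_s(t)=t\Big(\frac{s-t}{r-1}\Big)^{k-1},\qquad0\le t\le s .
\]
This function is concave and increasing on $[0,s/k]$, and decreases afterwards.
Keeping it constant after $s/k$ gives a concave nondecreasing majorant. Since
$s/r\le s/k$, Jensen's inequality yields
\begin{equation}\label{scalar}
\frac1r\sum_{j=1}^r\varphi_s(t_j)\le\varphi_s(s/r)=(s/r)^k
\quad\text{if }t_j\ge0,\ \sum_jt_j\le s .
\end{equation}

Fix $z>n\|\cS_1\|$ and apply Lemma \ref{sub} to $X_j=A_j^*A_j$. Since $\tau$ is a
trace, $A_jA_j^*$ has the same distribution as $X_j$, so Lemma \ref{step}
applies. Let $\cS_k(T)$ be the symmetrized mean of the subfamily indexed by $T$,
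and put $p(T)=\sum_{j\in T}p_j$. We prove by induction on $k$ that
\begin{equation}\label{ind}
\cS_k(T)\le\Big(\frac{p(T)+qU_T}{|T|}\Big)^k,\qquad1\le k\le|T| .
\end{equation}
The case $k=1$ follows from Lemma \ref{sub}. Let $k\ge2$, $r=|T|$ and $s=p(T)+q$.
We have
\[
\cS_k(T)=\frac1r\sum_{j\in T}A_j^*\cS_{k-1}(T\setminus\{j\})A_j .
\]
Apply the induction hypothesis to the $j$-th term, and then Lemma \ref{step} with
\[
x=\Big(\frac{s-p_j}{r-1}\Big)^{k-1},\qquad
y=\Big(\frac{p(T)-p_j}{r-1}\Big)^{k-1}.
\]
The resulting bound is a combination of $1-U_T$ and the $\Pi_i$, $i\in T$. The
coefficient of $1-U_T$ is $\frac1r\sum_j\varphi_{p(T)}(p_j)\le(p(T)/r)^k$. The
coefficient of $\Pi_i$ is
\[
\frac1r\Big(\sum_{j\in T\setminus\{i\}}\varphi_s(p_j)
+\max\{\varphi_s(p_i),\varphi_s(p_i+q)\}\Big).
\]
For either value of the maximum, the arguments sum to at most $s$. By
\eqref{scalar} the coefficient is at most $(s/r)^k$, which proves \eqref{ind}.
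For $T=[n]$ we get $\|\cS_d\|\le(z/n)^d$. Let $z$ decrease to $n\|\cS_1\|$.
\end{proof}

\subsection{The MacLaurin mean}

Put $x_j=A_j-\tau_j$ and $x_w=x_{w_1}\cdots x_{w_k}$. The next lemma is a case of
the Haagerup inequality for free products \cite{Ha,RX}.

\begin{lemma}\label{haag}
For scalars $c(w)$ indexed by sequences of $k\ge1$ distinct indices,
\begin{multline*}
\Big\|\sum_wc(w)x_w\Big\|\le(k+1)\Big(\sum_w|c(w)|^2\sigma_w^2\Big)^{1/2}\\
+\sum_{r=1}^k\max_i\|G_i\|
\Big(\sum_{w:\,w_r=i}|c(w)|^2\prod_{s\ne r}\sigma_{w_s}^2\Big)^{1/2}.
\end{multline*}
\end{lemma}

\begin{proof}
Expand by Fact \ref{fact}(2). There are $k+1$ patterns without $G$ and $k$
patterns with $G$. We have
\[
|\langle\eta,L_{u_1}\cdots L_{u_a}R_{v_b}\cdots R_{v_1}\xi\rangle|
\le\sigma_u\sigma_v\|\Pi_u\eta\|\,\|\Pi_v\xi\| .
\]
With $G_i$ in the middle, the bound is
$\|G_i\|\sigma_u\sigma_v\|\Pi_{(u,i)}\eta\|\,\|\Pi_{(v,i)}\xi\|$. For each
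pattern apply the Cauchy--Schwarz inequality in $(u,v)$, and then in $i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{B}(1)]
By homogeneity and continuity, it suffices to assume $\|\cP_1\|<1$ and prove
$\|\cP_d\|\le Ce^{-\Delta/6}$, where $\Delta=d(1-\tau(\cP_1))$. Apply Lemma
\ref{sub} to $X_j=A_j$ with $z=n$. Put
\[
\beta_j=p_j-\tau_j\ge0,\qquad t=n/d,\qquad B=\sum_j\beta_j/t,\qquad
Q=\max\{1,q/t\}.
\]
Then $\Delta=B+q/t$.

If $\sigma_j>0$, compress $0\le A_j\le p_j+q\Pi_j$ to the span of $\Omega$ and
$h=x_j\Omega/\sigma_j$. With $\gamma=\langle h,A_jh\rangle$, the two determinants
give $\sigma_j^2\le\tau_j\gamma$ and $\sigma_j^2\le\beta_j(p_j+q-\gamma)$. Hence
$p_j\sigma_j^2\le\beta_j\tau_j(p_j+q)$. Also $-\tau_j\le G_j\le\beta_j+q$.
Therefore
\begin{equation}\label{sig}
\sigma_j^2\le\beta_j(\tau_j+q)\le Q\beta_j(\tau_j+t),\qquad
\|G_j\|\le(1+\Delta)(\tau_j+t).
\end{equation}

For $J\subset[n]$ put $c_J=\binom nd^{-1}e_{d-|J|}((\tau_j)_{j\notin J})$, which
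is zero if $|J|>d$. Expanding $A_j=\tau_j+x_j$ gives
\[
\cP_d=\sum_{k\ge0}\frac1{k!}\sum_{\substack{w\ \mathrm{distinct}\\|w|=k}}
c_{\{w_1,\dots,w_k\}}\,x_w .
\]
Lemma \ref{haag} yields $\|\cP_d\|\le\sum_{k\ge0}((k+1)F_k+F_k')/\sqrt{k!}$, where
\[
F_k^2=\sum_{|J|=k}c_J^2\sigma_J^2,\qquad
(F_k')^2=\max_i\|G_i\|^2\sum_{|J|=k,\ i\notin J}c_{J\cup\{i\}}^2\sigma_J^2 .
\]
The term $F'_k$ comes from the words of length $k+1$.

For $y_j\ge0$, inequality \eqref{mac} gives
\[
\binom nd^{-1}e_d(\tau_1+y_1,\dots,\tau_n+y_n)
\le\exp\Big(\sum_jy_j/t-\Delta\Big).
\]
Take in turn $y=t1_J$, $y=\sqrt e\,\beta$ and $y=\sqrt e\,\beta+t1_{\{i\}}$, and
discard nonnegative terms on the left. We obtain
\begin{align*}
c_J\prod_{j\in J}(\tau_j+t)&\le e^{|J|-\Delta},\\
\sum_{|J|=k}c_J\beta_J&\le e^{-k/2+\sqrt eB-\Delta},\\
(\tau_i+t)\sum_{|J|=k,\ i\notin J}c_{J\cup\{i\}}\beta_J
&\le e^{1-k/2+\sqrt eB-\Delta}.
\end{align*}
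Insert \eqref{sig} into $F_k^2$ and $(F_k')^2$. Use the first inequality on one
factor $c$, and the second or third on the remaining sum. With
$\lambda=\sqrt e\,Q$ this gives
\[
F_k\le\lambda^{k/2}e^{\sqrt eB/2-\Delta},\qquad
F_k'\le e(1+\Delta)\lambda^{k/2}e^{\sqrt eB/2-\Delta}.
\]
By the Cauchy--Schwarz inequality,
\[
\sum_k\frac{(k+1)\lambda^{k/2}}{\sqrt{k!}}\le
\Big(\sum_k\frac1{(k+1)^2}\Big)^{1/2}
\Big(\sum_k\frac{(k+1)^4\lambda^k}{k!}\Big)^{1/2}
\le C(1+\lambda)^2e^{\lambda/2}.
\]
Since $B+Q\le1+\Delta$, we conclude that
$\|\cP_d\|\le C(1+\Delta)^3e^{-(1-\sqrt e/2)\Delta}$. Finally,
$1-\sqrt e/2>1/6$.
\end{proof}

\subsection{Comparison with sampling with replacement}

In a product with distinct indices, a tensor factor that has been added can never
be removed. The next lemma exploits this. We identify a sequence with its set of
entries when writing $U_u$.

\begin{lemma}\label{hit}
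Let $A_1,\dots,A_n$ be free, let $u$ be a sequence of distinct indices, and let
$i\notin u$. Put $b_j=m_j-\sigma_j^2/2$. Then
\[
\|(1-U_u)W_u\xi\|^2\le b_u\sum_v2^{|v|}\|\Pi_v\xi\|^2,\qquad
\|\Pi_iW_u\xi\|^2\le b_u\sum_v2^{|v|}\|\Pi_{(v,i)}\xi\|^2,
\]
where $v$ runs over the subsequences of $u$.
\end{lemma}

\begin{proof}
Expand $W_u$ by Fact \ref{fact}(2). Every term containing an $L$ or a $G$ has
range in $U_uH$. Thus
\[
\|(1-U_u)W_u\xi\|\le\sum_v|\tau_{u\setminus v}|\,\sigma_v\|\Pi_v\xi\| .
\]
The same bound holds for $\Pi_iW_u\xi$ with $\Pi_{(v,i)}$ in place of $\Pi_v$.
Now use the Cauchy--Schwarz inequality and
$\sum_v|\tau_{u\setminus v}|^2\sigma_v^22^{-|v|}=b_u$.
\end{proof}

For the rest of this section the $A_j$ are positive and $n\ge2$. Put
\begin{gather*}
\bar m=\frac1n\sum_jm_j,\qquad\mu_i=\frac1n\sum_{j\ne i}m_j,\qquad
\alpha_i=\frac1n\sum_{j\ne i}\tau_j^2,\\
\Lambda=\max_i\frac{\|A_i\|^2}n\sum_{t=0}^{d-1}\alpha_i^t\mu_i^{d-1-t}.
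\end{gather*}
Theorem \ref{B}(2) is the combination of the next two lemmas.

\begin{lemma}
$\|\wo d\|\le e^4(\bar m^d+20e^3\Lambda)$.
\end{lemma}

\begin{proof}
By continuity assume that all $m_j>0$. The operator $Y=A_j^2-m_j$ satisfies
$(1-\Pi_j)Y(1-\Pi_j)=0$ and
\[
\|Y(1-\Pi_j)\|=\|Y\Omega\|\le\|(A_j^2-\tau_j^2)\Omega\|\le2\|A_j\|\sigma_j .
\]
For $0<g\le1$ it follows that
\begin{align}
\|A_j\eta\|^2&\le m_j\|\eta\|^2+4\|A_j\|\sigma_j\|\eta\|\|\Pi_j\eta\|
+\|A_j\|^2\|\Pi_j\eta\|^2\notag\\
&\le(m_j+g\sigma_j^2)\|\eta\|^2+5g^{-1}\|A_j\|^2\|\Pi_j\eta\|^2.\label{one}
\end{align}
Let $u=(j_1,\dots,j_d)$ be distinct, let $\|\xi\|=1$, and put
$s_j=\sigma_j^2/m_j\in[0,1]$. At step $t$ use \eqref{one} with
$g_t=\prod_{r<t}(1-s_{j_r}/4)$. Since
$\sum_tg_ts_{j_t}=4\sum_t(g_t-g_{t+1})\le4$, we have
$\prod_t(1+g_ts_{j_t})\le e^4$. Lemma \ref{hit} and $1-s/2\le(1-s/4)^2$ now give
\begin{equation}\label{path}
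\|W_u\xi\|^2\le e^4\Big(m_u+5\sum_{(v,i)}
2^{|v|}\|\Pi_{(v,i)}\xi\|^2\|A_i\|^2Z_{v,i}(u)\Big).
\end{equation}
Here $Z_{v,i}(u)=0$ unless $(v,i)$ is a subsequence of $u$, in which case
\[
Z_{v,i}(u)=\prod_{j\text{ before }i}(m_j-\sigma_j^2/4)
\prod_{j\text{ after }i}m_j .
\]

Generate a uniformly random $u$ by choosing a $d$-subset and ordering it by
independent uniform times in $[0,1]$. Condition on the time $s$ of $i$ and put
$y_j(s)=m_j-s\sigma_j^2/4$. If $|v|=k$, the entries of $v$ precede $i$ in the
right order with probability $s^k/k!$, and each contributes at most $y_j(s)$.
Every other chosen index contributes $y_j(s)$ on average. Using \eqref{mac} and
$(n/(n-1))^{d-1}\le e$, we get
\begin{align*}
\E Z_{v,i}&\le\frac1{k!}\binom nd^{-1}\int_0^1
e_{d-1}\big((y_j(s))_{j\ne i}\big)\,ds\\
&\le\frac{e\,d}{k!\,n}\int_0^1\Big(\mu_i-\frac s4(\mu_i-\alpha_i)\Big)^{d-1}ds\\
&\le\frac{4e\,d}{k!\,n}\int_0^1\big(\mu_i-s(\mu_i-\alpha_i)\big)^{d-1}ds
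=\frac{4e}{k!\,n}\sum_{t=0}^{d-1}\alpha_i^t\mu_i^{d-1-t}.
\end{align*}
Take expectations in \eqref{path}. We have $\E m_u\le\bar m^d$ by \eqref{mac}.
The projections $\Pi_{(v,i)}$ with $|v|=k$ are orthogonal, and
$\sum_k2^k/k!=e^2$. This gives the claim.
\end{proof}

\begin{lemma}
$\|\wrp d\|\ge\max\{\bar m^d,\Lambda\}$.
\end{lemma}

\begin{proof}
For $T\subset[n]$, the map $X\mapsto\frac1n\sum_{j\in T}A_jXA_j$ is a positive
semidefinite operator on the Hilbert space $H$. Jensen's inequality for its
spectral measure at $\Omega$ gives
\begin{equation}\label{jensen}
n^{-r}\sum_{v\in T^r}\tau(W_v^*W_v)\ge\Big(\frac1n\sum_{j\in T}m_j\Big)^r .
\end{equation}
In particular $\tau(\wrp d)\ge\bar m^d$.

Fix $i$ with $A_i\ne0$, let $T=[n]\setminus\{i\}$, and let
$\xi=A_i^l\Omega/\|A_i^l\Omega\|$. We use the basis of Fact \ref{fact}(3), in
which $\xi$ has nonnegative entries. For $j\in T$ we have
$A_j\xi=\tau_j\xi+L_j\xi\ge\tau_j\xi$ entrywise. For sequences $u,v$ in $T$, with
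repetitions allowed, it follows that
\[
\|W_vA_iW_u\xi\|^2\ge\tau_u^2\|W_vA_i\xi\|^2
=\tau_u^2\,\tau(W_v^*W_v)\,\|A_i\xi\|^2 .
\]
The equality uses freeness. Sum over the sequences $(u,i,v)$ of length $d$ and use
\eqref{jensen}:
\[
\langle\xi,\wrp d\,\xi\rangle\ge
\frac{\|A_i\xi\|^2}n\sum_{t=0}^{d-1}\alpha_i^t\mu_i^{d-1-t}.
\]
As $l\to\infty$, $\|A_i\xi\|\to\|A_i\|$.
\end{proof}

\section{The order inequality for free copies}

In this section $A_1,\dots,A_n$ are free copies of a non-scalar operator $A$, and
$C$ denotes constants that depend only on $A$. Until the last proof we normalize
$\tau(A^*A)=1$. Then $\sigma_j^2=\nu$, and we put $\rho=(1-\nu/2)^{1/2}<1$.

Let $u$ be a uniformly random sequence of $t$ distinct elements of a set $T$ of
size $r$. A given $v$ of length $k$ is a subsequence of $u$ with probability at
most $\binom tk/(r)_k\le1/k!$. For a unit vector $\xi$, Lemma \ref{hit} therefore
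gives
\begin{equation}\label{decay}
\E\|(1-U_u)W_u\xi\|^2\le e^2\rho^{2t},\qquad
\E\|\Pi_iW_u\xi\|^2\le e^2\rho^{2t}/r .
\end{equation}
In the second inequality $t<r$, and $(u,i)$ is a uniformly random sequence of
$t+1$ distinct elements of $T$. The factor $1/r$ is the probability of a given
value of $i$.

\begin{lemma}\label{flat}
For nonempty $T\subset[n]$ and $0\le k\le|T|$ we have
$\|\cS_k(T)-1\|\le C|T|^{-1/2}$.
\end{lemma}

\begin{proof}
We telescope as in the folding technique of \cite{AJZ}:
\[
\cS_{t+1}(T)-\cS_t(T)=\E\,W_u^*(A_i^*A_i-1)W_u .
\]
Let $M=\max_t\|\cS_t(T)\|$. By Fact \ref{fact}(1), the Cauchy--Schwarz inequality
and \eqref{decay}, the right side has norm at most $C\rho^t\sqrt{M/|T|}$. Summing
over $t$ gives $\|\cS_k(T)-1\|\le C\sqrt{M/|T|}$. In particular
$M\le1+C\sqrt M$, so $M\le C$.
\end{proof}

Let $\Phi(X)=\frac1n\sum_jA_j^*XA_j$, so that $\wrp d=\Phi^{d-1}(\cS_1)$. The main
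lemma compares one draw with replacement to one draw without.

\begin{lemma}\label{repeat}
Put $\kappa_d=\kappa\sum_{t=0}^{d-2}(1-\nu)^t$. As $n\to\infty$,
\[
\max_{2\le d\le n}\big\|n\big(\Phi(\cS_{d-1})-\cS_d\big)-\kappa_d\big\|\to0 .
\]
\end{lemma}

\begin{proof}
In $\Phi(\cS_{d-1})$ the first index is independent of the remaining $d-1$
distinct indices. It equals any given one of them with probability $1/n$. Hence
\begin{gather*}
n\big(\Phi(\cS_{d-1})-\cS_d\big)=\sum_{t=0}^{d-2}D_t,\\
D_t=\E\,A_i^*W_u^*\big(A_i^*ZA_i-A_j^*ZA_j\big)W_uA_i .
\end{gather*}
Here $(i,u,j)$ is a uniformly random sequence of $t+2$ distinct indices, and
$Z=\cS_{d-t-2}(T)$, where $T$ is the set of the other $n-t-2$ indices.

We first bound $D_t$ for all $t$. Put $X=A_i^*ZA_i-A_j^*ZA_j$. Lemma \ref{flat}
gives $\|X\|\le C$. By freeness $\tau(X)=\tau(Z)-\tau(Z)=0$, and
$X\in\cM_{[n]\setminus u}$. Fact \ref{fact}(1) therefore gives
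\[
|\langle\xi,D_t\xi\rangle|\le
C\,\E\,\|W_uA_i\xi\|\,\|(1-U_u)W_uA_i\xi\| .
\]
Conditionally on $i$, the sequence $u$ is uniform in $[n]\setminus\{i\}$. Lemma
\ref{flat} and \eqref{decay} yield
\begin{equation}\label{tail}
\|D_t\|\le C\rho^t .
\end{equation}

Now fix $t$. By Lemma \ref{flat}, replacing $Z$ by $1$ changes $D_t$ by
$O(n^{-1/2})$, uniformly in $d$. What remains is the average over $w=(i,u,j)$ of
the self-adjoint operators
\[
Y_w=A_i^*W_u^*(A_i^*A_i-A_j^*A_j)W_uA_i .
\]
If $\{a,a'\}$ is free from $\{b,b'\}$, then
\[
\tau(aba'b')=\big(\tau(aa')-\tau(a)\tau(a')\big)\tau(b)\tau(b')
+\tau(a)\tau(a')\tau(bb').
\]
Take $a=A_iA_i^*$, $a'=A_i^*A_i$, $b=W_u^*$ and $b'=W_u$. The term containing
$A_j$ has trace one, so
\[
\tau(Y_w)=\kappa|\tau(W_u)|^2=\kappa(1-\nu)^t .
\]
We use Hoeffding's blocking argument \cite{Ho}. Cutting a random permutation into
blocks writes the average over $w$ as an average of means of $Y_w$ over
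$l=\lfloor n/(t+2)\rfloor$ disjoint sequences. The corresponding projections
$U_w$ are orthogonal. By Fact \ref{fact}(1), each such mean is within
$4\|Y_w\|/\sqrt l$ of its trace. Thus $\|D_t-\kappa(1-\nu)^t\|\to0$ for each fixed
$t$, uniformly in $d$. Together with \eqref{tail}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{C}(1) and of \eqref{limit}]
The numbers $\kappa_d$ are bounded. By Lemmas \ref{flat} and \ref{repeat}, there
are $\delta_n\to0$ such that for large $n$ and all $2\le k\le n$,
\[
\Big(1+\frac{\kappa_k-\delta_n}n\Big)\cS_k\le\Phi(\cS_{k-1})
\le\Big(1+\frac{\kappa_k+\delta_n}n\Big)\cS_k .
\]
The map $\Phi$ preserves the operator order. Applying $\Phi^{d-k}$ and combining
these inequalities gives
\[
\prod_{k=2}^d\Big(1+\frac{\kappa_k-\delta_n}n\Big)\wo d\le\wrp d
\le\prod_{k=2}^d\Big(1+\frac{\kappa_k+\delta_n}n\Big)\wo d .
\]
Each $\kappa_k$ has the sign of $\kappa$ and satisfies $|\kappa_k|\ge|\kappa|$.
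This proves (1) once $\delta_n\le|\kappa|/2$. Since $\kappa_k\to\kappa/\nu$, both
products tend to $e^{\kappa/\nu}$ when $d=n$. With Lemma \ref{flat}, this proves
\eqref{limit}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{C}(2)]
Now normalize $\tau(A)=1$, and let $\sigma>0$ be the standard deviation of $A$.
Let $\cP_k(x)$ be the MacLaurin mean of the operators $x_j=A_j-1$. Then
$\cP_d=\sum_k\binom dk\cP_k(x)$. By Lemma \ref{haag},
\[
\|\cP_k(x)\|^{1/k}\le\frac\sigma{\sqrt n}
\Big(k+1+\frac{Ck}{\sqrt n}\Big)^{1/k}\Big(\frac{n^k}{(n)_k}\Big)^{1/(2k)} .
\]
For fixed $k\ge2$, the product of the last two factors tends to
$(k+1)^{1/k}\le\sqrt3$. Since $n^k/(n)_k\le k^k/k!\le e^k$, it is also at most
$(2k+1)^{1/k}\sqrt e$ when $n\ge C^2$. Both $\sqrt3$ and $\sqrt e$ are less than
$1.8$. So for large $n$,
\[
\|\cP_k(x)\|\le(1.8\,\sigma/\sqrt n)^k\qquad\text{for all }2\le k\le n .
\]
Let $\varepsilon=\|\cP_1\|-1$ be the top of the spectrum of $\cP_1(x)$. By the free
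central limit theorem \cite{VDN}, the distribution of $\sqrt n\,\cP_1(x)/\sigma$
tends to the semicircle law on $[-2,2]$. Hence $\varepsilon\ge1.8\,\sigma/\sqrt n$
for large $n$, and
\[
\cP_d\le\sum_k\binom dk\varepsilon^k=\|\cP_1\|^d .
\]
The operator $\cP_d$ is self-adjoint and has nonnegative entries by Fact
\ref{fact}(3). Its norm is therefore the top of its spectrum, which proves
\eqref{c1} with $C_1=1$. The other three inequalities follow from Theorem \ref{A}
and part (1).
\end{proof}

\begin{rem}
The counterexample to \eqref{c4} in \cite{AJZ} uses operators $au_j$ with a common
factor $a$. They do not form a free family, but each of them has $\kappa=0$, the
boundary case of Theorem \ref{C}. If $A\ne0$ and $A^2=0$, then $\kappa=-1$ and
$\nu=1$, so $\|\wo n\|/\|\wrp n\|\to e$. Thus $C_3=1$ can fail for free operators
that are not positive, although $C_2=1$ always holds.
\end{rem}

\section{Invariant random matrices and the incremental gradient method}

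\subsection{A coupling in every dimension}

We list eigenvalues in decreasing order. The next lemma is a variant of Ando's
matrix Young inequality \cite{An}. The case $n=2$ is due to Bhatia and Kittaneh
\cite{BK}.

\begin{lemma}\label{young}
For positive semidefinite matrices $X,B$, for $n\ge2$ and for every $k$,
\[
\lambda_k\big(X^{(n-1)/2}BX^{(n-1)/2}\big)\le
\lambda_k\Big(\frac{(n-1)X+B}n\Big)^n .
\]
\end{lemma}

\begin{proof}
By continuity let $X$ be invertible. By homogeneity it suffices to show that the
left side is less than one whenever the right side is. In that case $n-(n-1)X-B$
has at most $k-1$ nonpositive eigenvalues. By convexity $X^{1-n}\ge n-(n-1)X$, so
the same is true of $X^{1-n}-B$. By Sylvester's law of inertia, it is also true
of $1-X^{(n-1)/2}BX^{(n-1)/2}$.
\end{proof}

The lemma gives no information on eigenvectors. Invariance makes that information
unnecessary, and allows us to iterate.

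\begin{proof}[Proof of Theorem \ref{D}]
An invariant self-adjoint matrix is distributed as $VDV^*$, where $D$ is the
diagonal matrix of its eigenvalues and $V$ is Haar distributed and independent of
$D$. Both $W^*W$ and $\cS_1$ are invariant. It therefore suffices to find a
coupling with $\lambda_k(Y)\le\lambda_k(X)^n$ for all $k$, because we can then use
the same $V$ for both matrices.

We use induction on $n$, the case $n=1$ being trivial. Let $Y'\le(X')^{n-1}$ be a
coupling for $A_2,\dots,A_n$, chosen independent of $A_1$. Put
\[
Y=A_1^*Y'A_1,\qquad X=\frac{(n-1)X'+A_1A_1^*}n .
\]
Then $Y$ is distributed as $W^*W$. The matrices $A_1A_1^*$ and $A_1^*A_1$ are
invariant and have the same eigenvalues, so they have the same law. Hence $X$ is
distributed as $\cS_1$. By Lemma \ref{young},
\begin{align*}
\lambda_k(Y)&\le\lambda_k\big(A_1^*(X')^{n-1}A_1\big)\\
&=\lambda_k\big((X')^{(n-1)/2}A_1A_1^*(X')^{(n-1)/2}\big)\le\lambda_k(X)^n .
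\end{align*}
This proves the first assertion. It applies to each of the $n!$ orderings, and the
second assertion follows by convexity of $\|\cdot\|^p$.
\end{proof}

Independently rotated matrices are asymptotically free \cite{VDN}, and the
stochastic order is preserved by weak limits. Letting $N\to\infty$ gives an AGM
inequality between the free multiplicative and additive convolutions.

\begin{cor}
For compactly supported probability measures $\mu_1,\dots,\mu_n$ on $[0,\infty)$
and all $t\ge0$,
\[
(\mu_1\boxtimes\cdots\boxtimes\mu_n)\big((t^n,\infty)\big)\le
(\mu_1\boxplus\cdots\boxplus\mu_n)\big((nt,\infty)\big).
\]
\end{cor}

\subsection{Convergence of the IGM}

Consider a consistent linear system $a_jx_*=y_j$, $j\in[n]$, where each block
$a_j$ has $N$ columns. The IGM with step size $\gamma$ is
\[
x_t=x_{t-1}-\gamma a_{j_t}^*(a_{j_t}x_{t-1}-y_{j_t}).
\]
With $A_j=1-\gamma a_j^*a_j$ and $u=(j_1,\dots,j_d)$, we have
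$x_d-x_*=W_u(x_0-x_*)$. The mean square errors of the two sampling schemes are the
quadratic forms of $\wo d$ and $\wrp d$ at $x_0-x_*$. Below, $\E_{wo}$ and
$\E_{wr}$ average over the indices only, with the data fixed. For $\E_{wo}$ a new
permutation is drawn in each epoch.

\begin{theorem}\label{igm}
Let $a_j=a^{(N)}V_j$, where $a^{(N)}$ is deterministic and the $V_j$ are
independent Haar orthogonal or unitary matrices. Suppose that the eigenvalue
distribution of $1-\gamma(a^{(N)})^*a^{(N)}$ converges to the distribution of a
non-scalar positive operator $A$, and that its spectrum converges to the spectrum
of $A$ in Hausdorff distance. Let $\delta>0$ and $n\ge n_0(A,\delta)$. Almost
surely, for all large $N$ and all $x_0\ne x_*$,
\begin{enumerate}
\item $\E_{wo}\|x_d-x_*\|^2<\E_{wr}\|x_d-x_*\|^2$ for every $2\le d\le n$;
\item $\E_{wo}\|x_{rn}-x_*\|^2\le e^{-r(\kappa/\nu-\delta)}\,
\E_{wr}\|x_{rn}-x_*\|^2$ for every $r\ge1$.
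\end{enumerate}
\end{theorem}

\begin{proof}
We use the strong asymptotic freeness theorem of Collins and Male \cite{CM}.
Almost surely, the spectrum of every self-adjoint polynomial in $A_1,\dots,A_n$
converges in Hausdorff distance to the spectrum of the same polynomial in free
copies of $A$. For free copies, $\wrp d-\wo d$ is positive and invertible by
Theorem \ref{C}(1) and Lemma \ref{flat}. This gives (1). By \eqref{limit}, for
large $n$ and then large $N$,
\[
\|\wo n\|\le e^{-(\kappa/\nu-\delta)}\lambda_{\min}(\wrp n).
\]
Conditioning on the start of each epoch gives (2).
\end{proof}

\subsection{Examples}

\begin{exam}
Let $\gamma=1$, and let each $a_j$ consist of $\lfloor\varepsilon N\rfloor$
uniformly random orthonormal rows, where $0<\varepsilon<1$. This is the block
Kaczmarz method. The limit $A$ is a projection of trace $1-\varepsilon$, so
$\kappa=\varepsilon/(1-\varepsilon)$ and $\nu=\varepsilon$. As $N\to\infty$ and
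then $n\to\infty$, one shuffled epoch gives a mean square error smaller by the
factor $e^{1/(1-\varepsilon)}$ than $n$ independent draws. This holds uniformly
over the starting points.
\end{exam}

\begin{exam}
Let $\gamma=1$, and let the $a_j$ be independent uniform unit row vectors. Then
$A_j$ is a projection and $\cS_1=1-K/n$, where $K=\sum_ja_j^*a_j$. For every $N$
and $n$, Theorem \ref{D} gives
\[
\mathbb P\big(\|A_n\cdots A_1\|^2>t\big)\le
\mathbb P\Big(\Big(1-\frac{\lambda_{\min}(K)}n\Big)^n>t\Big),\qquad t\ge0 .
\]
The random variable on the right is the bound of Strohmer and Vershynin \cite{SV}
for $n$ steps of the randomized Kaczmarz method. The one on the left is the worst
case over all starting points of one cyclic sweep. On such a system, the cyclic
method meets the randomized guarantee in distribution, with constant one.
\end{exam}

\end{document}
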